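\documentclass[12pt]{article}
\usepackage{typearea}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{On the extremal law in stable concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a symmetric $\alpha$-stable vector, $1<\alpha<2$, in $\R^d$ with an arbitrary norm, and let $f$ be an even convex $1$-Lipschitz function, for instance the norm. We prove that $f(X)-E[f(X)]$ is dominated in the convex order by the centered, totally skewed $\alpha$-stable variable $S$ with the same spectral mass. The law of $S$ is the exact extremal law over all norms and dimensions. Consequently, for every $x>0$, the probability $P(f(X)-E[f(X)]\le -x)$ is at most $eP(S\le -x)$, and at most $\exp(-cx^{\alpha/(\alpha-1)})$ with an explicit optimal $c$. In a second part, we compare Laplace transforms for integrable, symmetric, pure jump infinitely divisible laws with a radially nonincreasing L\'evy density. We also compare lower tails for every $\alpha\in(0,2)$, using a truncated mean and losing an explicit factor. Finally we give a weaker bound, with a different centering, which needs neither symmetry nor convexity.

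\medskip
\noindent{\bf AMS 2020 Subject Classification.} 60E15, 60E07, 60G52, 52A40.
\end{abstract}

\section{Introduction and preliminaries}

Gaussian concentration has an extremal law: no $1$-Lipschitz function of a standard Gaussian vector fluctuates more than a single coordinate. This paper finds the law which plays the same role for norms, and for even convex Lipschitz functions, of symmetric stable vectors.

What is known for an $\alpha$-stable vector $X$ and a Euclidean Lipschitz function $f$ is a collection of bounds on $P(f(X)-E[f(X)]\ge x)$, each with its own range. Houdr\'e and Marchal \cite{HM} obtained the order $x^{-\alpha}$ for large $x$, and \cite{BHP} carried this to the Poisson space. Marchal \cite{M} found a finite range with decay $\exp(-cx^\alpha)$ when $\alpha$ is near $2$. Breton and Houdr\'e \cite{BH}, whose paper is our starting point, extended it to all indices. For $\alpha>1$ and small $x$, they also obtained a bound with leading term $\exp(-cx^{\alpha/(\alpha-1)})$ \cite[Prop.~1]{BH}. These three behaviors are all seen in the tails of a single law, the stable law without negative jumps (see \cite{Z,BLM}), and the last one belongs to its \emph{left} tail. This suggests comparing $f(X)$ with that law directly.

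We do so in Section \ref{sec:stable}. Let $X$ be symmetric with $\alpha\in(1,2)$, and let $f$ be even, convex and $1$-Lipschitz for an arbitrary norm. Let $S$ be the compensated sum of the norms of the jumps of $X$. Theorem \ref{th:main} states that
\begin{equation}\label{eq:main}
E\big[\Phi(f(X)-E[f(X)])\big]\le E[\Phi(S)]\qquad\text{for every convex }\Phi:\R\to\R.
\end{equation}
For every $\Phi$, equality is approached by the norm of $\ell_1^d$ as $d\to\infty$. Thus, although a large jump can decrease a norm, the fluctuations of the norm are dominated by a law which has no negative jumps at all. Applying the results of \cite{HM} to $-f$ bounds the large deviations below the mean by a multiple of $x^{-\alpha}$. By \eqref{eq:main} they decay at least as fast as $\exp(-cx^{\alpha/(\alpha-1)})$, and Proposition \ref{prop:lower} determines their worst case within a factor $e$, for all $x>0$ and all $\alpha\in(1,2)$.

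Section \ref{sec:general} goes beyond this setting. Theorem \ref{th:ID} treats integrable symmetric laws with a radially nonincreasing L\'evy density. Proposition \ref{prop:all} covers every index $\alpha\in(0,2)$, with a truncated mean as center. For symmetric Cauchy vectors, Proposition \ref{prop:cauchy} deduces a doubly exponential bound below the median, with the optimal rate. Proposition \ref{prop:poisson} deals with general Lipschitz functionals on the Poisson space. For these the exponent $\alpha/(\alpha-1)$ survives when $\alpha>1$, provided the mean is replaced by its infimum over all additions of finitely many points.

The closest earlier comparisons are the following. For $\alpha<1$, the triangle inequality bounds $\|X\|$ by the uncompensated sum of the norms of the jumps; see Ryznar \cite{R} for the resulting small ball estimate. For $\alpha\ge1$ this sum diverges. Bounds on lower tails of \emph{increasing} Poisson functionals follow from Wu's entropy inequality \cite{W}. Convex comparisons for martingales whose jumps satisfy ordering or sign conditions are in \cite{KMP}, and in \cite{JM} for stable integrals. A norm is not an increasing functional, and this is the difficulty to be overcome. The exponent $\alpha/(\alpha-1)$ also occurs in the embedding theorems of Johnson and Schechtman \cite{JS} and Pisier \cite{Pi}, where the stable vector is replaced by a series with bounded terms. In the Gaussian setting, convexity was used to improve lower deviations by Paouris and Valettas \cite{PV}.

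The proof of \eqref{eq:main} begins with a classical interpolation between $f(X)$ and $S$, as in \cite{HPS,KMP}. The derivative along the interpolation involves the joint law of $f(V)$ and $f(V+y)$, for a stable vector $V$ and a jump $y$, and its integrand has no sign. We bound it by a quantity which depends only on the \emph{separate} laws of the variables $f(V+r\xi)$, $r\ge0$, where $\xi=y/\|y\|$. These variables may then be coupled as we please. The Brunn--Minkowski inequality provides a coupling in which they are increasing and convex in $r$. What remains is an inequality in one variable, which holds because $\alpha\le2$.

Throughout, $\|\cdot\|$ is any norm on $\R^d$ and $\Sigma$ is its unit sphere. We write $\F$ for the set of even convex functions on $\R^d$ which are $1$-Lipschitz for this norm. Every $f\in\F$ satisfies $f\ge f(0)$. A random vector $V$, possibly degenerate, is log-concave if
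$$
P(V\in\theta A+(1-\theta)B)\ge P(V\in A)^\theta P(V\in B)^{1-\theta}
$$
for all closed sets $A,B$ and all $\theta\in(0,1)$. Vectors with a log-concave density have this property, and so do their linear images \cite{B}.

\section{Symmetric stable vectors of index $\alpha>1$}\label{sec:stable}

Let $\sigma$ be a finite symmetric measure on $\Sigma$. We call $\kappa=\sigma(\Sigma)>0$ the spectral mass. Consider the L\'evy measure
\begin{equation}\label{eq:nu}
\nu(B)=\int_\Sigma\sigma(d\xi)\int_0^\infty\ind_B(r\xi)\,n(r)\,dr,
\end{equation}
and put $N(r)=\int_r^\infty n(s)\,ds$. Define a vector $X$ and a real variable $S$ by
\begin{align}
E[e^{i\langle u,X\rangle}]&=\exp\int(\cos\langle u,y\rangle-1)\,\nu(dy),\label{eq:X}\\
E[e^{iuS}]&=\exp\int\big(e^{iu\|y\|}-1-iu\|y\|\big)\,\nu(dy).\label{eq:S}
\end{align}
We denote by $(X_t)$ and $(S_t)$ the L\'evy processes with these laws at time $1$.

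In this section $n(r)=r^{-1-\alpha}$ with $1<\alpha<2$. Then $X$ is the general symmetric $\alpha$-stable vector, and $S$ is centered, stable and totally skewed, with
\begin{equation}\label{eq:LaplaceS}
E[e^{-\lambda S}]=\exp\big(\kappa\Gamma(-\alpha)\lambda^\alpha\big),\qquad\lambda\ge0.
\end{equation}
Both $P(\|X\|>x)$ and $P(S>x)$ are equivalent to $\kappa/(\alpha x^\alpha)$ at infinity \cite[Ch.~5]{LT}. For later use, note that the proof of Theorem \ref{th:main} needs only the following properties of $n$:
\begin{itemize}
\item[(H1)] $n$ is nonincreasing and $\int_0^\infty(r\wedge r^2)\,n(r)\,dr<\infty$;
\item[(H2)] $r^2N(r)$ is nondecreasing.
\end{itemize}

We begin with the coupling. It refines Anderson's inequality \cite{A}, which corresponds to the monotonicity of $h_u$ on $[0,\infty)$.

\begin{lemma}\label{lem:coupling}
Let $V$ be symmetric and log-concave, let $f\in\F$ and let $\xi\in\Sigma$. There are even, convex, $1$-Lipschitz functions $h_u:\R\to[f(0),\infty)$, $0<u<1$, with the following property. If $U$ is uniform on $(0,1)$, then $h_U(r)$ has the law of $f(V+r\xi)$ for each $r\in\R$.
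\end{lemma}

\begin{proof}
Put $M(r,s)=P(f(V+r\xi)\le s)$ and let $h_u(r)=\min\{s:M(r,s)\ge u\}$ be the quantile function. Then $h_U(r)$ has the required law. The function $h_u$ is even because $f$ is even and $V$ is symmetric. It is $1$-Lipschitz because $M(r',s+|r-r'|)\ge M(r,s)$.

Let $K(r,s)=\{x:f(x+r\xi)\le s\}$. By convexity of $f$,
$$
\theta K(r,s)+(1-\theta)K(r',s')\subset K\big(\theta r+(1-\theta)r',\ \theta s+(1-\theta)s'\big).
$$
Hence $M$ is log-concave, and the set $\{M\ge u\}$ is convex. This set is the epigraph of $h_u$.
\end{proof}

A stable law is not log-concave. The next lemma, whose idea goes back to Kanter \cite{K}, makes up for this.

\begin{lemma}\label{lem:mixture}
Assume {\rm(H1)}. Let $Q:\R^d\to\R$ be bounded and continuous, with $E[Q(V)]\le0$ for every symmetric log-concave $V$. Then $E[Q(X_t)]\le0$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Define $\nu_\varepsilon$ by replacing $n(r)$ with $n(r\vee\varepsilon)$ in \eqref{eq:nu}. This measure is finite, since $\varepsilon n(\varepsilon)\le2N(\varepsilon/2)$, and it increases to $\nu$ as $\varepsilon\downarrow0$. By \eqref{eq:X}, the compound Poisson vector $V_\varepsilon$ with L\'evy measure $t\nu_\varepsilon$ converges in law to $X_t$.

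A nonincreasing probability density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,R)$. By symmetry, the jumps of $V_\varepsilon$ can therefore be written $U_kv_k$, where the $U_k$ are independent, uniform on $[-1,1]$, and independent of the random vectors $v_k$ and of their number. Given the $v_k$ and their number, $V_\varepsilon=\sum U_kv_k$ is a linear image of the uniform law on a cube, so it is symmetric and log-concave. Thus $E[Q(V_\varepsilon)]\le0$, and we let $\varepsilon\to0$.
\end{proof}

We come to the inequalities in one variable. Call $\psi$ \emph{admissible} on a half-line $I=[w_0,\infty)$ if it is convex and $C^2$ there, with $\psi'$ and $\psi''$ bounded. For such a $\psi$, a $1$-Lipschitz function $g:[0,\infty)\to I$ and $L>0$, set
\begin{align*}
\Delta_L(g)&=\psi(g(L))-\psi(g(0)+L)+\psi'(g(0))\big(g(0)+L-g(L)\big),\\
J_L(g)&=\int_0^L\big[\psi'(g(r)+r)-\psi'(g(r)+L-r)\big]\,(1-g'(r))\,dr.
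\end{align*}
The quantity $\Delta_L(g)$ is a difference of two first order Taylor remainders of $\psi$ at $g(0)$, with increments at most $L$. The bracket in $J_L(g)$ is $O(1\wedge L)$. Hence
\begin{equation}\label{eq:dom}
|\Delta_L(g)|+|J_L(g)|\le C_\psi\,(L\wedge L^2).
\end{equation}

\begin{lemma}\label{lem:marginal}
We have $\Delta_L(g)\le J_L(g)$. Moreover,
\begin{equation}\label{eq:marginal}
J_L(g)=\psi(g(L))-\psi(g(L)+L)+\psi(g(0))-\psi(g(0)+L)+2\int_0^L\psi'(g(r)+r)\,dr.
\end{equation}
In particular, if $g$ is random, $E[J_L(g)]$ depends only on the one-dimensional marginals of $g$.
\end{lemma}

\begin{proof}
Differentiating $r\mapsto\psi(g(r)+L-r)$ gives
\begin{equation}\label{eq:first}
\psi(g(L))-\psi(g(0)+L)=-\int_0^L\psi'(g(r)+L-r)(1-g'(r))\,dr.
\end{equation}
Next, $g(0)\le g(r)+r$ and $1-g'\ge0$, while $\psi'$ is nondecreasing. Therefore
$$
\psi'(g(0))\big(g(0)+L-g(L)\big)=\int_0^L\psi'(g(0))(1-g'(r))\,dr\le\int_0^L\psi'(g(r)+r)(1-g'(r))\,dr.
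$$
Adding the two relations gives $\Delta_L(g)\le J_L(g)$. Writing $1-g'=2-(1+g')$, we see that the last integral equals
$$
2\int_0^L\psi'(g(r)+r)\,dr-\psi(g(L)+L)+\psi(g(0)).
$$
Together with \eqref{eq:first}, this is \eqref{eq:marginal}.
\end{proof}

\begin{lemma}\label{lem:onedim}
Let $\psi$ be admissible on $I$, and let $h:[0,\infty)\to I$ be convex, nondecreasing and $1$-Lipschitz.
\begin{itemize}
\item[\rm(a)] Under {\rm(H1)} and {\rm(H2)}, $\int_0^\infty J_L(h)\,n(L)\,dL\le0$.
\item[\rm(b)] If $\psi'$ is concave, then $J_L(h)\le0$ for every $L>0$.
\end{itemize}
\end{lemma}

\begin{proof}
After translating $\psi$, we may assume that $h(0)=0$. Put $v(r)=r-h(r)$. This function is concave and nondecreasing, with $v(0)=0$.

(a) For $p,q\ge0$ we have $\psi'(p)-\psi'(q)=\int_0^\infty(\ind_{q<s}-\ind_{p<s})\psi''(s)\,ds$, and the integrand has a constant sign. The bound on the bracket in $J_L$, together with (H1), then justifies Fubini's theorem. It gives
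$$
\int_0^\infty J_L(h)\,n(L)\,dL=\int_0^\infty\psi''(s)H(s)\,ds,
$$
where
$$
H(s)=\int_0^\infty v'(r)\int_r^\infty\big(\ind_{L<s+v(r)}-\ind_{h(r)+r<s}\big)\,n(L)\,dL\,dr.
$$
It suffices to prove that $H(s)\le0$ for each $s>0$.

Define $a$ by $h(a)+a=s$, and let $b=\sup\{r:h(r)<s\}$. Then $s/2\le a\le s\le b\le\infty$, and $b=\infty$ only if $h\equiv0$. Note that $s+v(r)>r$ exactly when $h(r)<s$. So the inner integral in $H(s)$ equals
$$
\begin{cases}
-N(s+v(r))&\text{if }r<a,\\
N(r)-N(s+v(r))&\text{if }a<r<b,\\
0&\text{if }r>b.
\end{cases}
$$
As $r$ goes from $0$ to $b$, $s+v(r)$ goes from $s$ to $b$. Since $N$ is integrable at infinity by (H1), we obtain
\begin{equation}\label{eq:H}
H(s)=\int_a^bN(r)(1-h'(r))\,dr-\int_s^bN(r)\,dr=\int_a^sN(r)\,dr-\int_a^bN(r)h'(r)\,dr.
\end{equation}

If $h(a)=0$, then $a=s$ and $H(s)\le0$. Otherwise let $\rho=h(a)/a\in(0,1]$, so that $a=s/(1+\rho)$. By convexity, $h(r)\ge\rho r$ for $r\ge a$, and hence $N(r)\ge N(h(r)/\rho)$. It follows that
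$$
\int_a^bN(r)h'(r)\,dr\ge\int_a^bN(h(r)/\rho)\,h'(r)\,dr=\rho\int_a^{s/\rho}N(r)\,dr.
$$
We insert this in \eqref{eq:H} and use (H2) on each side of $s$:
\begin{align*}
H(s)&\le(1-\rho)\int_{s/(1+\rho)}^sN(r)\,dr-\rho\int_s^{s/\rho}N(r)\,dr\\
&\le s^2N(s)\left((1-\rho)\int_{s/(1+\rho)}^s\frac{dr}{r^2}-\rho\int_s^{s/\rho}\frac{dr}{r^2}\right)\\
&=sN(s)\big((1-\rho)\rho-\rho(1-\rho)\big)=0.
\end{align*}

(b) Let $\ell=v(L)\in[0,L]$. If $\ell=0$, then $J_L(h)=0$. Otherwise the concavity of $v$ gives $r\le Lv(r)/\ell$ on $[0,L]$, so that $h(r)+r=2r-v(r)\le(2L/\ell-1)v(r)$. Therefore
$$
J_L(h)\le\int_0^\ell\big[\psi'\big((2L/\ell-1)v\big)-\psi'(L-v)\big]\,dv
=\ell\left(\frac1{2L-\ell}\int_0^{2L-\ell}\psi'-\frac1\ell\int_{L-\ell}^L\psi'\right).
$$
The two intervals have the same midpoint, and the first contains the second. The average of a concave function over the first is thus at most its average over the second.
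\end{proof}

\subsection{The extremal law}

Let $X^{(d)}$ be the vector obtained by taking the norm $\|\cdot\|_1$ of $\ell_1^d$ and $\sigma=\frac\kappa{2d}\sum_{i\le d}(\delta_{e_i}+\delta_{-e_i})$. It has independent, identically distributed coordinates, and spectral mass $\kappa$.

\begin{theo}\label{th:main}
Let $X$ be a symmetric $\alpha$-stable vector in $(\R^d,\|\cdot\|)$, with $\alpha\in(1,2)$ and spectral mass $\kappa$. Let $f$ be even, convex and $1$-Lipschitz. Then, for every convex $\Phi:\R\to\R$,
$$
E\big[\Phi(f(X)-E[f(X)])\big]\le E[\Phi(S)].
$$
Moreover, $\|X^{(d)}\|_1-E[\|X^{(d)}\|_1]$ converges in law to $S$ as $d\to\infty$. Along this sequence, the left-hand side tends to the right-hand side for every convex $\Phi$.
\end{theo}

\begin{proof}
\emph{Step 1: the effect of one jump.} Let $f\in\F$ and let $\psi$ be admissible on $[f(0),\infty)$. Put
$$
Q_{\psi,f}(x)=\int\Big[\psi(f(x+y))-\psi(f(x)+\|y\|)+\psi'(f(x))\big(f(x)+\|y\|-f(x+y)\big)\Big]\nu(dy).
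$$
We claim that
\begin{equation}\label{eq:Q}
E[Q_{\psi,f}(X_t)]\le0,\qquad t\ge0.
\end{equation}
At $y=L\xi$ the integrand is $\Delta_L(g_{x,\xi})$, where $g_{x,\xi}(r)=f(x+r\xi)$. By \eqref{eq:dom}, $Q_{\psi,f}$ is bounded and continuous. So, by Lemma \ref{lem:mixture}, we may replace $X_t$ with a symmetric log-concave $V$.

Fix $\xi$ and take $h_u$ from Lemma \ref{lem:coupling}. Lemma \ref{lem:marginal} gives
$$
E[\Delta_L(g_{V,\xi})]\le E[J_L(g_{V,\xi})]=\int_0^1J_L(h_u)\,du.
$$
Each $h_u$ is even and convex, hence nondecreasing on $[0,\infty)$. We integrate against $n(L)\,dL$, exchange the integrals by \eqref{eq:dom}, and apply Lemma \ref{lem:onedim}(a). The result is nonpositive. Integrating over $\xi$ proves \eqref{eq:Q}.

\emph{Step 2: interpolation.} Assume for now that $f$ and $\Phi$ are smooth, with bounded derivatives of every order $k\ge1$. For $0\le t\le1$, set
$$
f_t(x)=E[f(x+X_{1-t})],\qquad\psi_t(w)=E[\Phi(w+S_{1-t})],\qquad G(t,x)=\psi_t(f_t(x)).
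$$
Since $X_{1-t}$ is symmetric, $f_t\in\F$. Also $f_t\ge f(0)$, and $\psi_t$ is admissible on $[f(0),\infty)$. The generator of $(X_t)$ is
$$
\mathcal Ag(x)=\int\big(g(x+y)-g(x)-\langle\nabla g(x),y\rangle\big)\,\nu(dy),
$$
and the backward equations read
$$
\partial_tf_t=-\mathcal Af_t,\qquad
\partial_t\psi_t(w)=-\int\big(\psi_t(w+\|y\|)-\psi_t(w)-\|y\|\psi_t'(w)\big)\,\nu(dy).
$$
We have $\partial_tG=(\partial_t\psi_t)(f_t)-\psi_t'(f_t)\mathcal Af_t$. When $\mathcal AG$ is added, the terms $\psi_t(f_t(x))$ and $\psi_t'(f_t(x))\langle\nabla f_t(x),y\rangle$ cancel under the integral sign. This leaves
$$
(\partial_t+\mathcal A)G(t,x)=Q_{\psi_t,f_t}(x).
$$
The function $G$ is $C^{1,2}$ with bounded derivatives, and $\int(\|y\|\wedge\|y\|^2)\,\nu(dy)<\infty$. Hence the local martingale in It\^o's formula for $G(t,X_t)$ is a martingale. By \eqref{eq:Q},
\begin{align*}
E[\Phi(f(X))]-E\big[\Phi(E[f(X)]+S)\big]&=E[G(1,X_1)]-G(0,0)\\
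&=\int_0^1E[Q_{\psi_t,f_t}(X_t)]\,dt\le0.
\end{align*}
Translating $\Phi$ gives \eqref{eq:main}.

\emph{Step 3: approximation.} Convolution with a smooth, even, compactly supported probability density preserves $\F$. It also preserves the class of convex Lipschitz functions on $\R$. In both classes it gives uniform approximations to which Step 2 applies. So \eqref{eq:main} holds for all $f\in\F$ and all convex Lipschitz $\Phi$. Any convex $\Phi$ is an increasing limit of convex Lipschitz functions, and monotone convergence applies.

\emph{Step 4: optimality.} The coordinates of $X^{(d)}$ have the law of $\theta_{1/d}$, where $(\theta_t)$ is the real symmetric L\'evy process with L\'evy density $\frac\kappa2n(|r|)$. Splitting the jumps at size $\varepsilon$, we get
$$
E[|\theta_t|]\le\Big(t\kappa\int_0^\varepsilon r^2n(r)\,dr\Big)^{1/2}+t\kappa\int_\varepsilon^\infty rn(r)\,dr.
$$
Hence $E[|\theta_t|]=o(\sqrt t)$ as $t\to0$.

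Fix $u\in\R$ and let $\gamma(x)=e^{iu|x|}-1-iu|x|$. This function is $C^2$, its first two derivatives are bounded, and $\gamma(0)=\gamma'(0)=0$. By It\^o's formula, $t^{-1}E[\gamma(\theta_t)]\to\kappa\int_0^\infty\gamma(r)n(r)\,dr$. Since $|E[e^{iu|\theta_t|}]-1|\le|u|E[|\theta_t|]$, we find
$$
\frac1t\Big(\log E[e^{iu|\theta_t|}]-iuE[|\theta_t|]\Big)=\frac{E[\gamma(\theta_t)]+O(E[|\theta_t|]^2)}t\longrightarrow\kappa\int_0^\infty\gamma(r)n(r)\,dr.
$$
With $t=1/d$, this is the convergence in law to $S$.

All the variables involved are centered, so we may subtract an affine function from $\Phi$ and assume that $\Phi\ge0$. By Fatou's lemma, the lower limit of the left-hand side of \eqref{eq:main} is then at least $E[\Phi(S)]$.
\end{proof}

\begin{Rem}[Banach spaces]
Inequality \eqref{eq:main} also holds for a symmetric stable vector in a separable Banach space, with $\sigma$ its spectral measure on the unit sphere. Indeed, write $f=\sup_j(|\ell_j|-a_j)$ with countably many linear forms $\ell_j$ of norm at most $1$. The vector $(\ell_j(X))_{j\le k}$ in $\ell_\infty^k$ has spectral mass $\int\max_{j\le k}|\ell_j(\xi)|^\alpha\sigma(d\xi)\le\kappa$, and $E[\Phi(S)]$ is nondecreasing in $\kappa$. Apply the theorem to $\max_{j\le k}(|\ell_j(X)|-a_j)$, which tends to $f(X)$ in $L^1$, and conclude as in Step 3.
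\end{Rem}

\begin{Rem}[On the hypotheses]
Neither evenness nor convexity can be dropped. A nondegenerate linear form in $X$ has a polynomial left tail, and so does $-\|X\|$, whereas \eqref{eq:main} and \eqref{eq:LaplaceS} force a light one. Symmetry cannot be dropped either: in dimension one, $|X+b|-E[|X+b|]$ tends to $X$ as $b\to\infty$.

Optimality is always meant over all norms and dimensions. The inequalities hold for the Euclidean norm, but we do not claim that they are optimal for that norm alone.
\end{Rem}

\subsection{Deviations below the mean}

Set
\begin{equation}\label{eq:c}
c(\alpha,\kappa)=\frac{\alpha-1}\alpha\left(\frac{\alpha-1}{\kappa\,\Gamma(2-\alpha)}\right)^{1/(\alpha-1)}.
\end{equation}

\begin{prop}\label{prop:lower}
Under the hypotheses of Theorem \ref{th:main}, for all $x>0$ and $p\ge1$,
\begin{align}
P(f(X)-E[f(X)]\le-x)&\le e\,P(S\le-x),\label{eq:tail}\\
P(f(X)-E[f(X)]\le-x)&\le\exp\big(-c(\alpha,\kappa)\,x^{\alpha/(\alpha-1)}\big),\label{eq:exp}\\
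E\big[(E[f(X)]-f(X))_+^p\big]&\le\frac{\Gamma(p)}{\Gamma(p/\alpha)}\big(\kappa\Gamma(-\alpha)\big)^{p/\alpha}.\label{eq:mom}
\end{align}
The constants in \eqref{eq:exp} and \eqref{eq:mom} are the best ones valid for all norms and dimensions. In \eqref{eq:tail}, the factor $e$ cannot be replaced by a number less than $1$.
\end{prop}

To pass from convex functions to tails we use a known argument, due to Kemperman; see Pinelis \cite{P}.

\begin{lemma}\label{lem:tail}
Let $T$ be a nondegenerate stable variable of index $\alpha\in(0,2)$ with no negative jumps. If $E[(s-W)_+]\le C\,E[(s-T)_+]$ for all $s\in\R$, then $P(W\le u)\le eC\,P(T\le u)$ for all $u\in\R$.
\end{lemma}

\begin{proof}
Let the $\eta_j$ be independent standard exponential variables. The sum $\sum_{j\le k}e^{\eta_j/\alpha}$ is a convex function of a log-concave vector, so its distribution function is log-concave. Its terms are Pareto variables of index $\alpha$, so suitable increasing affine images of these sums converge in law to $T$. The continuous function $\Psi(u)=P(T\le u)$ is therefore log-concave.

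Suppose that $\Psi(u)>0$. Since $\Psi(u)<1$, there is $\beta>0$ such that $\Psi(w)\le\Psi(u)e^{\beta(w-u)}$ for all $w$. With $s=u+1/\beta$,
$$
P(W\le u)\le\beta E[(s-W)_+]\le C\beta\int_{-\infty}^s\Psi(w)\,dw\le eC\,\Psi(u).
$$
The case $\Psi(u)=0$ follows by monotonicity and the continuity of $\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Theorem \ref{th:main} and Lemma \ref{lem:tail} give \eqref{eq:tail}. Next take $\Phi(w)=e^{-\lambda w}$. By \eqref{eq:LaplaceS}, the probability in \eqref{eq:exp} is at most $\exp(-\lambda x+\kappa\Gamma(-\alpha)\lambda^\alpha)$. Minimizing over $\lambda$, with $\alpha(\alpha-1)\Gamma(-\alpha)=\Gamma(2-\alpha)$, gives \eqref{eq:exp}. The right-hand side of \eqref{eq:mom} is the classical value of $E[(-S)_+^p]$ \cite[Sec.~2.6]{Z}. So \eqref{eq:mom} and its optimality are the case $\Phi(w)=(-w)_+^p$ of the theorem.

By the convergence in Theorem \ref{th:main}, any bound on $P(f(X)-E[f(X)]\le-x)$ valid for all norms and dimensions is at least $P(S\le-x)$. This settles the claim about \eqref{eq:tail}. Finally, $P(S\le-k^{1-1/\alpha})$ is the probability that the average of $k$ independent copies of $S$ is at most $-1$. By Cram\'er's theorem it equals $\exp(-(c(\alpha,\kappa)+o(1))k)$. Hence $c(\alpha,\kappa)$ cannot be increased.
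\end{proof}

\begin{Rem}[Small convex sets]
Let $K$ be closed, convex and symmetric, with $P(X\in K)>0$. Applying \eqref{eq:exp} to $f=\operatorname{dist}(\cdot,K)$ at $x=E[f(X)]$ gives
$$
E[\operatorname{dist}(X,K)]\le\frac\alpha{\alpha-1}\left(\frac{\kappa\,\Gamma(2-\alpha)}\alpha\right)^{1/\alpha}\left(\log\frac1{P(X\in K)}\right)^{1-1/\alpha}.
$$
In contrast, for a fixed $X$ and parallel half-spaces of probability $p\to0$, the mean distance grows like $p^{-1/\alpha}$.
\end{Rem}

\begin{Rem}[Upper deviations and the Gaussian limit]
Theorem \ref{th:main} also gives the optimal bounds $E[(S-s)_+]$ for $E[(f(X)-E[f(X)]-s)_+]$, and $E[|S|^p]$ for the absolute central moments of order $1\le p<\alpha$. In particular, with no restriction on $x>0$,
$$
P(f(X)-E[f(X)]\ge x)\le\inf_{s<x}\frac{E[(S-s)_+]}{x-s}.
$$
We do not claim that this last bound is attained. With the normalization $\kappa=2-\alpha$ of \cite{BH}, $S$ tends to a standard Gaussian variable as $\alpha\to2$, and the bound \eqref{eq:exp} tends to $e^{-x^2/2}$.
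\end{Rem}

\section{Other L\'evy measures, index $\alpha\in(0,2)$ and the Poisson space}\label{sec:general}

We now allow in \eqref{eq:nu} any measurable density $n=n(\xi,r)$ which is even in $\xi$ and nonincreasing in $r$, and such that
\begin{equation}\label{eq:integrable}
\int(\|y\|\wedge\|y\|^2)\,\nu(dy)<\infty.
\end{equation}
We still define $X$ and $S$ by \eqref{eq:X} and \eqref{eq:S}. This covers all integrable symmetric self-decomposable laws without Gaussian part \cite[Th.~15.10]{S}, among them the symmetric truncated and exponentially tempered stable laws.

\begin{theo}\label{th:ID}
In this setting, for every $f\in\F$ and every $\lambda\ge0$,
\begin{equation}\label{eq:LaplaceID}
E\big[e^{-\lambda(f(X)-E[f(X)])}\big]\le E[e^{-\lambda S}]=\exp\int\big(e^{-\lambda\|y\|}-1+\lambda\|y\|\big)\,\nu(dy).
\end{equation}
If moreover each $n(\xi,\cdot)$ satisfies {\rm(H2)}, then \eqref{eq:main} holds. When $n$ does not depend on $\xi$, the convergence statements of Theorem \ref{th:main} remain true, so both inequalities are optimal.
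\end{theo}

\begin{proof}
The proof of Lemma \ref{lem:mixture} and Step 1 above treat each direction $\xi$ separately, and the bound \eqref{eq:dom} is uniform in $\xi$. Steps 2 and 3 use only \eqref{eq:Q}, symmetry and \eqref{eq:integrable}. This proves \eqref{eq:main} under (H2).

For \eqref{eq:LaplaceID}, run Step 2 with $\Phi(w)=e^{-\lambda w}$. Then $\psi_t(w)=e^{-\lambda w}E[e^{-\lambda S}]^{1-t}$. This function solves the same backward equation. It has bounded derivatives on $[f(0),\infty)$, which is the only set where it is evaluated. Since $\psi_t'$ is concave, Lemma \ref{lem:onedim}(b) replaces Lemma \ref{lem:onedim}(a) in Step 1, and (H2) is not needed. The smoothness of $f$ is removed by uniform approximation. Finally, Step 4 uses only (H1).
\end{proof}

\begin{Rem}[Finite variance]
Suppose that $s^2=\int\|y\|^2\nu(dy)$ is finite. Since $e^{-z}-1+z\le z^2/2$ for $z\ge0$, \eqref{eq:LaplaceID} gives $P(f(X)-E[f(X)]\le-x)\le\exp(-x^2/(2s^2))$ for all $x>0$. No moment of order higher than two is required.
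\end{Rem}

\subsection{Lower deviations for every index}

Let $X$ be symmetric $\alpha$-stable with $\alpha\in(0,2)$ and spectral mass $\kappa$. The mean may not exist, so we split $X$ as in \cite{HM,BH}. A sharp cutoff of the jumps would destroy (H2). For $R>0$ we use instead
$$
n_R(r)=r^{-3}(r\wedge R)^{2-\alpha}\le r^{-1-\alpha}.
$$
This density satisfies (H1). It satisfies (H2) because $r^3n_R(r)$ is nondecreasing and
$$
r^2\int_r^\infty n_R(s)\,ds=\int_1^\infty(rs)^3n_R(rs)\,s^{-3}\,ds.
$$

Let $Y_R$ and $S^R$ be given by \eqref{eq:X} and \eqref{eq:S} with the density $n_R$. In law, $X=Y_R+Z_R$, where $Z_R$ is an independent compound Poisson vector whose mean number of jumps is
$$
\delta_R=\kappa\int_R^\infty\big(r^{-1-\alpha}-n_R(r)\big)\,dr=\frac{(2-\alpha)\kappa}{2\alpha R^\alpha}.
$$
Let $B_R$ be independent of $S^R$ and distributed as the sum of the norms of these jumps. Then $T_R=S^R+B_R$ is stable with L\'evy measure $\kappa r^{-1-\alpha}dr$ on $(0,\infty)$. Changing $R$ only translates its law.

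\begin{prop}\label{prop:all}
Let $X$ be symmetric $\alpha$-stable with $\alpha\in(0,2)$, let $f\in\F$ and let $R>0$. For every convex nonincreasing $\Phi:\R\to[0,\infty)$ and every $u\in\R$,
\begin{align}
E\big[\Phi(f(X)-E[f(Y_R)])\big]&\le e^{\delta_R}E[\Phi(T_R)],\label{eq:all1}\\
P(f(X)-E[f(Y_R)]\le u)&\le e^{1+\delta_R}P(T_R\le u).\label{eq:all2}
\end{align}
For $X=X^{(d)}$ and $f=\|\cdot\|_1$, the variable $f(X)-E[f(Y_R)]$ converges in law to $T_R$ as $d\to\infty$.
\end{prop}

\begin{proof}
The function $\varphi(x)=\Phi(f(x)-E[f(Y_R)])$ is bounded and continuous. In Lemma \ref{lem:coupling} we have $h_u(r)\ge h_u(0)$. Hence $E[\varphi(V+z)]\le E[\varphi(V)]$ for every $z$ and every symmetric log-concave $V$. By Lemma \ref{lem:mixture}, the same holds with $Y_R$ in place of $V$. Conditioning on $Z_R$ and using Theorem \ref{th:ID}, we get
$$
E[\varphi(X)]\le E[\varphi(Y_R)]\le E[\Phi(S^R)].
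$$
Since $\Phi\ge0$ and $P(B_R=0)=e^{-\delta_R}$, the last term is at most $e^{\delta_R}E[\Phi(T_R)]$. This proves \eqref{eq:all1}, and Lemma \ref{lem:tail} gives \eqref{eq:all2}.

In $\ell_1^d$, the variable $\|Y_R\|_1-E[\|Y_R\|_1]$ tends in law to $S^R$ by Theorem \ref{th:ID}. With probability tending to one, the jumps of $Z_R$ fall on distinct coordinates. The corresponding coordinates of $Y_R$ tend to $0$ in probability. Up to an error tending to $0$ in probability, $\|X\|_1-\|Y_R\|_1$ is therefore the sum of the norms of these jumps. This sum is independent of $Y_R$ and has the law of $B_R$.
\end{proof}

For Cauchy vectors, this gives a bound with no auxiliary parameter.

\begin{prop}\label{prop:cauchy}
There is an absolute constant $c>0$ with the following property. If $X$ is symmetric $1$-stable with spectral mass $\kappa$, if $f\in\F$ and if $m$ is a median of $f(X)$, then
$$
P(f(X)\le m-x)\le4\exp\big(-c\,e^{x/\kappa}\big),\qquad x>0.
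$$
For $\beta>1$, no bound $C\exp(-c\,e^{\beta x/\kappa})$ with $c,C>0$ holds for all norms and dimensions.
\end{prop}

\begin{proof}
Take $R=2\kappa$, so that $\delta_R=1/4$. The laws of $S^R/\kappa$ and of $T=T_R/\kappa$ do not depend on $\kappa$. Put $b=E[(S^R/\kappa)_+]$. Theorem \ref{th:ID} and Markov's inequality give $P(f(Y_R)>E[f(Y_R)]+3b\kappa)\le1/3$. Restricting to the event that $Z_R$ has no jump, we obtain
$$
P(f(X)\le E[f(Y_R)]+3b\kappa)\ge\tfrac23e^{-1/4}>\tfrac12.
$$
Hence $m\le E[f(Y_R)]+3b\kappa$, and \eqref{eq:all2} gives
$$
P(f(X)\le m-x)\le e^{5/4}P(T\le3b-x/\kappa).
$$
For some absolute constant $a$, we have $E[e^{-\lambda T}]=\exp(\lambda\log\lambda+a\lambda)$. Taking $\lambda=e^{s-a-1}$ shows that $P(T\le-s)\le\exp(-e^{s-a-1})$ for all real $s$. The bound follows.

The average of $k$ independent copies of $T$ has the law of $T+\log k$. Therefore $P(T<-\log k)\ge P(T<0)^k$, where $P(T<0)>0$. A bound with $\beta>1$ would pass to $T_R$ by the convergence in Proposition \ref{prop:all}, and would contradict this inequality for large $k$.
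\end{proof}

\subsection{Functionals on the Poisson space}

We finally drop symmetry and convexity. We then have no extremal law to offer, but the light lower tail persists below a suitable center.

Let $\nu$ be any L\'evy measure satisfying \eqref{eq:integrable}, and let $\omega$ be a Poisson random measure with intensity $\nu$. Let $F$ be a measurable functional with $E[|F(\omega)|]<\infty$. We assume that $D_yF(\zeta)=F(\zeta+\delta_y)-F(\zeta)$ satisfies
\begin{equation}\label{eq:DF}
|D_yF(\zeta)|\le\|y\|\qquad\text{for all configurations $\zeta$ and all $y\ne0$.}
\end{equation}
Set
$$
m_*(F)=\inf\{E[F(\omega+\zeta)]:\ \zeta\text{ a finite configuration}\}.
$$
If $F=f(X)$, with $f$ a $1$-Lipschitz function and $X$ the compensated sum of the points of $\omega$, then $m_*(F)\ge\inf_zE[f(X+z)]$. By Jensen's inequality, this infimum is $E[f(X)]$ when $X$ is symmetric and $f\in\F$.

\begin{prop}\label{prop:poisson}
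Assume \eqref{eq:integrable}, \eqref{eq:DF} and $m_*(F)>-\infty$. Then, for all $\lambda>0$,
\begin{equation}\label{eq:tanh}
E\big[e^{-\lambda(F(\omega)-m_*(F))}\big]\le\exp\int\lambda\|y\|\tanh(\lambda\|y\|/2)\,\nu(dy).
\end{equation}
In particular, if $\nu$ is stable of index $\alpha\in(1,2)$ and spectral mass $\kappa$, symmetric or not, then
$$
P(F(\omega)\le m_*(F)-x)\le\exp\big(-c(\alpha,\tfrac65\kappa)\,x^{\alpha/(\alpha-1)}\big),\qquad x>0.
$$
\end{prop}

\begin{proof}
Multiplying $F$ and the norm by $\lambda$, we may take $\lambda=1$. Let $A$ be the integral in \eqref{eq:tanh} and put $w(y)=\|y\|/\sinh\|y\|$. We have
\begin{equation}\label{eq:chord}
z+w(y)(e^{-z}-1)\le\|y\|\tanh(\|y\|/2),\qquad|z|\le\|y\|,
\end{equation}
because the left-hand side is convex in $z$ and equality holds at both endpoints. Write $\omega=\omega'+\omega''$, with independent Poisson measures of intensities $w\nu$ and $(1-w)\nu$. The second intensity is finite. We claim that every integrable $F$ satisfying \eqref{eq:DF} obeys
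\begin{equation}\label{eq:claim}
E[e^{-F(\omega')}]\le\exp(A-E[F(\omega)]).
\end{equation}

Suppose first that $\nu$ is finite and $F$ is bounded. Let $\omega_t$ and $\omega_t'$ have intensities $t\nu$ and $tw\nu$, and put $F_t(\zeta)=E[F(\zeta+\omega_{1-t})]$. Then $F_t$ satisfies \eqref{eq:DF}, and \eqref{eq:chord} gives
\begin{align*}
\frac d{dt}E[e^{-F_t(\omega_t')}]&=E\Big[e^{-F_t(\omega_t')}\int\Big(D_yF_t+w(y)\big(e^{-D_yF_t}-1\big)\Big)(\omega_t')\,\nu(dy)\Big]\\
&\le A\,E[e^{-F_t(\omega_t')}].
\end{align*}
Integration over $[0,1]$ yields \eqref{eq:claim}.

For general $\nu$ and bounded $F$, apply this to the conditional expectation of $F(\omega)$ given the points of norm greater than $1/k$. These functionals converge to $F$ almost surely under the law of $\omega$. They also do so under the law of $\omega'$, since $P(\omega''=0)>0$. So \eqref{eq:claim} passes to the limit. For unbounded $F$, use $(-k)\vee F\wedge k$ and Fatou's lemma.

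Now condition on $\omega''$ and apply \eqref{eq:claim} to $F(\cdot+\omega'')$, whose mean under the law of $\omega$ is at least $m_*(F)$. This proves \eqref{eq:tanh}.

In the stable case, the integral in \eqref{eq:tanh} equals $\kappa\lambda^\alpha\int_0^\infty r^{-\alpha}\tanh(r/2)\,dr$. Since $\tanh(r/2)\le(r/2)\wedge1$,
$$
\int_0^\infty r^{-\alpha}\tanh(r/2)\,dr\le\frac{2^{1-\alpha}}{(\alpha-1)(2-\alpha)}=\frac{\alpha2^{1-\alpha}}{\Gamma(3-\alpha)}\,\Gamma(-\alpha)\le\frac65\,\Gamma(-\alpha).
$$
Here we used $\alpha2^{1-\alpha}\le2/(e\log2)<1.062$ and $\Gamma>0.885$ on $(0,\infty)$. We conclude as for \eqref{eq:exp}.
\end{proof}

\end{document}
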